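# Reduction of Finite-Horizon Decentralized Control Problems by Free Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon linear-Gaussian control problems with sparsity constraints and nonlinear controllers. Certain null vectors of the plant let the controllers exchange messages at arbitrarily small cost. We give a polynomial-time reduction that adds these links to the information constraint without changing the optimal cost. If $P_{12}$ has full column rank or $P_{21}$ has full row rank, the reduction is complete: the closure of the set of achievable closed-loop responses is exactly the achievable set of the reduced problem. Under the same assumption, a rank test is necessary and sufficient for the optimal cost to equal that of the quadratically invariant relaxation for every $P_{11}$.

## 1 Introduction

Controllers that share a plant are connected even when no network joins them. A vehicle in a formation can inform its neighbors by the way it moves. Such signaling usually competes with the control objective, and this is a main source of difficulty in decentralized control. Sometimes, however, signaling is free. The stated information constraint then misrepresents the problem, and a tractable problem may look intractable.

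Lessard and Lall [6] showed that removing redundant inputs and outputs can turn a problem that is not *quadratically invariant* (QI) into one that is. Their reduction preserves the closed-loop maps of linear controllers. We ask for the reduction that preserves everything *arbitrary* controllers can approach, since this is what determines the optimal cost.

For finite-horizon linear-Gaussian problems with a causal sparsity constraint $S$, we compute a larger constraint $\hat S$ in polynomial time and prove the following.

- For every plant, $S$ and $\hat S$ give the same optimal quadratic cost.
- If $P_{12}$ has full column rank or $P_{21}$ has full row rank, a response is a limit in probability of responses achievable under $S$ if and only if it is achievable under $\hat S$ (Theorem 14). No other coding scheme can reach anything further.
- Under either rank assumption, the optimal cost equals that of the QI relaxation for every $P_{11}$ if and only if $\hat S$ passes a rank test. If it fails, the optimal cost is not even a convex function of $P_{11}$ (Theorem 15).

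The first rank assumption holds whenever control effort has a positive definite weight. The second holds whenever each sensor has its own independent noise. The resulting tractable class includes problems in which linear controllers are useless, yet least squares gives the optimal cost.

Section 2 fixes the model, and Section 3 introduces asymptotic equivalence through an example. Section 4 contains the reduction and the main theorems. Section 5 applies them.

**Prior Work.** Linear controllers are optimal for static LQG teams [12] and partially nested ones [5], but not in general [16]. Quadratic invariance makes the search over linear controllers convex [13], and is necessary for this when both rank assumptions hold [8]. Internal quadratic invariance [6, 7] and substitutability of actions [1] give sufficient conditions for tractability of rank-deficient plants. Both produce linear solutions.

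The closest earlier results are those of Bismut [2] and Sandell and Athans [15]. They observed that when actions are shared without noise, measurements can be hidden in their low-order digits at vanishing cost. Our signaling schemes combine this idea with two others. One is the lattice precoding of Philosof, Zamir, Erez and Khisti [11], in which each transmitter cancels the interference it knows modulo a lattice. The other is the widely spaced quantization of Mitter and Sahai [9]. Communication through the plant is also studied in [3, 4, 10].

Our main contribution is the converse, which identifies all limits of measurable controllers for any causal sparsity pattern, under one rank assumption. Its changes of variables are related to Witsenhausen's static reduction [17]. Yüksel and Saldi [18] study related convexity and closedness questions for the probability laws induced by team policies.

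## 2 Preliminaries

All signals are stacked over a finite horizon, so the plant is a real matrix:

$$
\begin{bmatrix} z\\ y\end{bmatrix}
=\begin{bmatrix} P_{11}&P_{12}\\ P_{21}&P_{22}\end{bmatrix}
\begin{bmatrix} w\\ u\end{bmatrix}.
$$

We abbreviate $B=P_{12}$, $H=P_{21}$ and $G=P_{22}$. The vector $w$ is standard Gaussian. The entries of $y\in\mathbb R^p$ are called **sensors**, and those of $u\in\mathbb R^m$ **actuators**. Subscripts select entries, rows of $H$, or columns of $B$. The support of a vector $v$ is $\operatorname{supp}v$.

Actuator $j$ reads a set $I_j$ of sensors. The **information constraint** is

$$S=\{K\in\mathbb R^{m\times p}\mid K_{js}=0\text{ for }s\notin I_j\}.$$

This includes delay constraints. Let $D_s=\{j\mid s\in I_j\}$ be the set of readers of sensor $s$. We write $I(A)=\bigcup_{j\in A}I_j$ and $D(M)=\bigcup_{s\in M}D_s$.

Draw an edge $s\to j$ if $s\in I_j$, and an edge $j\to s$ if $G_{sj}\ne0$. We always assume **causality**, meaning that this graph is acyclic. Write $a\prec b$ if a directed path of positive length leads from $a$ to $b$. Sensors and actuators are numbered consistently with $\prec$.

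A **policy** for $S$ is a Borel map $\gamma:\mathbb R^p\to\mathbb R^m$ such that $\gamma_j$ depends only on $y_{I_j}$. By causality, the equations $y=Hw+Gu$ and $u=\gamma(y)$ have a unique solution for each $w$. Let $F(P,S)$ be the set of resulting random vectors $z$, identified when almost surely equal. Its closure under convergence in probability is $\overline{F(P,S)}$. The **optimal cost** is

$$J(P,S)=\inf\{\mathbb E\|z\|^2\mid \gamma\text{ is a policy for }S,\ \mathbb E\|u\|^2<\infty\}.$$

Linear policies give the set of closed-loop maps

$$f(P,S)=\{P_{11}+BK(I-GK)^{-1}H\mid K\in S\}.$$

The **QI relaxation** $S^\star$ has $I_j^\star=\{s\mid s\prec j\}$; see [14]. Every constraint between $S$ and $S^\star$ induces the same order $\prec$. If $K\in S^\star$, every product $KGK\cdots GK$ lies in $S^\star$, and $GK$ is nilpotent. Hence $K\mapsto K(I-GK)^{-1}$ is a bijection of $S^\star$, and $f(P,S^\star)=P_{11}+BS^\star H$, as in [13]. Define the least-squares value

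$$J^\star(P,S)=\min_{Q\in S^\star}\|P_{11}+BQH\|_F^2 .$$

The following bound is standard [5, 12].

**Lemma 1.** $J(P,S)\ge J^\star(P,S)$.

**Proof.** Under any policy, $u_j$ is a function of $H_{I_j^\star}w$. Since $w$ is Gaussian, the orthogonal projection of $u_j$ onto the linear functions of $w$ is a linear function of $H_{I_j^\star}w$. So the projection of $z$ is $(P_{11}+BQH)w$ for some $Q\in S^\star$. ∎

**Lemma 2.** *Suppose $u$ is generated by a policy for $S$. There are bounded continuous policies for $S$ whose inputs $u^k$ converge to $u$ in probability, and in $L^2$ if $u\in L^2$.*

**Proof.** Suppose the components before $j$ have been chosen. Then $y^k_{I_j}\to y_{I_j}$ in probability. Choose bounded continuous $h^n$ with $h^n(y_{I_j})\to u_j$ in the required sense. For fixed $n$, we have $h^n(y^k_{I_j})\to h^n(y_{I_j})$ in $L^2$. Take $\gamma_j^k=h^{n(k)}$, with $n(k)\to\infty$ sufficiently slowly. ∎

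For functions on a Euclidean space, $g^k\to g$ means convergence in measure on bounded sets. This is the same as convergence in probability under any positive density. If $L$ is a fixed matrix and each $g^k(x)$ depends only on $Lx$, then $g$ has a version with the same property. To see this, pass to an almost everywhere convergent subsequence. We always choose such versions.

A map $x\mapsto x+\psi(x)$ is **triangular** if $\psi_t$ depends only on $x_1,\dots,x_{t-1}$. A **shear** is a map $x\mapsto x+d\,\phi(Lx)$, with $\phi$ scalar and $Ld=0$. By Fubini's theorem, Borel maps of either kind are volume-preserving bijections.

**Lemma 3.** *Let all maps below be Borel.*

*i) Suppose random vectors $\xi^k$ have uniformly bounded densities and converge in probability to $\xi$. If $g^k\to g$, then $g^k(\xi^k)\to g(\xi)$ in probability.*

*ii) Suppose $T^k$ and $T$ are volume-preserving bijections and $T^k\to T$. If $g^k\circ T^k\to h$, then $g^k\to h\circ T^{-1}$.*

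**Proof.** The $\xi^k$ are tight, and $\xi$ has a density with the same bound. Hence $(g^k-g)(\xi^k)\to0$. Given $\varepsilon>0$, Lusin's theorem gives a continuous $\tilde g$ such that each of the events $g(\xi^k)\ne\tilde g(\xi^k)$ and $g(\xi)\ne\tilde g(\xi)$ has probability at most $\varepsilon$. Since $\tilde g(\xi^k)\to\tilde g(\xi)$, item i follows.

For item ii, let $x$ be standard Gaussian with density $\pi$. Then $T^kx$ and $Tx$ have the uniformly bounded densities $\pi^k=\pi\circ(T^k)^{-1}$ and $\pi^\infty=\pi\circ T^{-1}$. By item i, $\pi^\infty\circ T^k\to\pi$. These functions all have integral one, so Scheffé's lemma and a change of variables give

$$\|\pi^\infty-\pi^k\|_1=\|\pi^\infty\circ T^k-\pi\|_1\to0. \tag{1}$$

Put $g=h\circ T^{-1}$. By item i, $g\circ T^k\to h$, so $(g^k-g)(T^kx)\to0$ in probability. By (1), also $(g^k-g)(Tx)\to0$ in probability. Since $\pi^\infty>0$, this means $g^k\to g$. ∎

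## 3 Asymptotic Equivalence

In [6], two systems are *equivalent* if their sets $f(P,S)$ agree, and a system equivalent to a QI system is *internally QI*. The corresponding notion for arbitrary controllers must allow limits.

**Definition 4.** *$(P,S)$ and $(P,S')$ are **asymptotically equivalent** if, for every choice of $P_{11}$, we have $\overline{F(P,S)}=\overline{F(P,S')}$ and $J(P,S)=J(P,S')$.*

The following example, built on the channel of [11], shows the difference. Let $S$ be the diagonal $3\times3$ matrices, and let

$$
y=\begin{bmatrix}w_1\\ w_2\\ w_1+w_2+u_1+u_2\end{bmatrix},\qquad
z=\begin{bmatrix}u_1\\ u_2\\ u_3-w_1+w_2\end{bmatrix}. \tag{2}
$$

For a linear policy $u_i=k_iy_i$, let $\ell$ be a line through the origin containing $(1+k_1,1+k_2)$. The cost is at least

$$\operatorname{dist}((1,1),\ell)^2+\operatorname{dist}((1,-1),\ell)^2=2.$$

So no linear policy improves on $u=0$.

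Now let actuator $i\in\{1,2\}$ quantize $y_i$ to an index $a_i\in\{0,\dots,N-1\}$, and choose $|u_i|\le\delta$ so that

$$y_i+u_i\equiv\delta a_iN^{-i}\pmod\delta .$$

Then $y_3$ modulo $\delta$ reveals both indices. Refining the quantizers and letting $\delta\to0$ gives $J(P,S)=0$.

This infimum is not attained, because $u_1=u_2=0$ makes $y_3$ independent of $w_1-w_2$. It is attained by a linear policy once actuator 3 is allowed to read $y_1$ and $y_2$.

## 4 Reduction

The output reduction of [6] removes row vectors that annihilate both $H$ and $G$. We use row vectors that annihilate $H$ but not $G$, and, dually, column vectors annihilated by $B$ but not by $G$.

### 4.1 Output Channels

If $\eta H=0$, then $\eta y=\eta Gu$ is a noise-free relation among the signals. Actuator $j$ can use it if each sensor involved is read either by $j$ or by an actuator that appears in the relation.

**Definition 5.** *A row vector $\eta$ is an **output channel** to actuator $j$ if*

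$$\eta H=0\quad\text{and}\quad\operatorname{supp}\eta\subset I_j\cup I(\operatorname{supp}\eta G).$$

*The constraint $S^{\rm out}$ is obtained by adding $I(\operatorname{supp}\eta G)$ to $I_j$, for every $j$ and every output channel $\eta$ to $j$.*

For a fixed $j$, the following **elimination procedure** finds the added sensors.

> Start with $A$ equal to the set of all actuators, and maintain $M=I_j\cup I(A)$. While some $l\in A$ satisfies $G_{Ml}\in\operatorname{range}H_M$, remove $l$ from $A$.

**Lemma 6.** *Let $A_j$ be the final set $A$.*

*i) $I_j^{\rm out}=I_j\cup I(A_j)$, and some output channel $\eta^j$ to $j$ has $\operatorname{supp}\eta^jG=A_j$.*

*ii) Every $l\in A_j$ satisfies $l\prec j$. Hence $S\subset S^{\rm out}\subset S^\star$.*

*iii) $(S^{\rm out})^{\rm out}=S^{\rm out}$.*

**Proof.** Let $\eta$ be a channel to $j$, and suppose $\operatorname{supp}\eta G\subset A$ at some stage. Then $\operatorname{supp}\eta\subset M$. If $G_{Ml}=H_Md$, then $(\eta G)_l=\eta Hd=0$. So the inclusion persists, and $\operatorname{supp}\eta G\subset A_j$.

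At termination, each $l\in A_j$ admits a vector $\eta$ supported in $M$ with $\eta H=0$ and $(\eta G)_l\ne0$. A generic linear combination $\eta^j$ of these has $\operatorname{supp}\eta^jG\supset A_j$. It is therefore a channel, which proves item i.

If $l\in A_j$, then $l\to s$ for some $s\in\operatorname{supp}\eta^j$. This sensor is read by $j$ or by a member of $A_j$. Repeating the argument must lead to $j$, by acyclicity. This proves item ii.

Finally, let $\eta$ be a channel to $j$ for $S^{\rm out}$, and put $E=\{j\}\cup\operatorname{supp}\eta G$. A generic combination $\eta'$ of $\eta$ and the $\eta^l$, $l\in E$, satisfies

$$I_j\cup I(\operatorname{supp}\eta'G)=\bigcup_{l\in E}I_l^{\rm out}\supset\operatorname{supp}\eta'.$$

So $\eta'$ is a channel to $j$ for $S$, and the union is contained in $I_j^{\rm out}$. ∎

All of the channels can be operated at once, on separate scales.

**Theorem 7.** *For every plant, $(P,S)$ and $(P,S^{\rm out})$ are asymptotically equivalent.*

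**Proof.** Let $\gamma$ be a bounded continuous policy for $S^{\rm out}$, and let $\varepsilon>0$. We construct a policy for $S$ whose closed-loop signals satisfy

$$|u_j-\gamma_j(y)|\le\varepsilon\quad\text{for all }j\text{ and all }w. \tag{3}$$

By induction along $\prec$, these inputs converge pointwise and boundedly to those of $\gamma$ as $\varepsilon\to0$. The theorem then follows from Lemma 2.

Put $\theta^j=\eta^jG$. Split $\eta^j=\sum_{l\in A_j\cup\{j\}}\eta^{jl}$, with $\eta^{jl}$ supported in $I_l$. The relation $\eta^jy=\theta^ju$ becomes

$$\eta^{jj}y=\sum_{l\in A_j}e_{jl},\qquad e_{jl}=\theta^j_lu_l-\eta^{jl}y. \tag{4}$$

Actuator $j$ knows the left side. Actuator $l\in A_j$ knows $e_{jl}$, and can adjust it because $\theta^j_l\ne0$.

Enumerate, for $k=1,2,\dots$, all quadruples $(j_k,l_k,s_k,\tau_k)$ with $l_k\in A_{j_k}$, $s_k\in I_{l_k}$ and $\tau_k\in\mathbb Q$. Let the bit $b_k$ equal one if $y_{s_k}>\tau_k$, and zero otherwise. Let $\kappa$ bound all nonzero $|\theta^j_l|$ and their reciprocals, and let $0<\rho<1/2$.

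Actuator $l$ starts from a nominal value of $u_l$, specified below. For each successive $k$ with $l\in A_{j_k}$, it adds the smallest nonnegative correction that makes

$$
e_{j_kl}\equiv\begin{cases}\rho^kb_k/2&\text{if }l=l_k\\ 0&\text{otherwise}\end{cases}\pmod{\rho^k}.
$$

Correction $k$ is at most $\kappa\rho^k$, so the corrections sum to at most $2\kappa\rho$. Those after step $k$ change $e_{j_kl}$ by at most $2\kappa^2\rho^{k+1}$. By (4), for $j=j_k$ the number $\eta^{jj}y$ lies within $2m\kappa^2\rho^{k+1}$ of $\rho^k(b_k/2+\mathbb Z)$.

Choose $\rho$ with $2m\kappa^2\rho<1/4$ and $2\kappa\rho\le\varepsilon$. Then actuator $j$ reads every bit addressed to it correctly, whatever the nominal values are. From these bits and its own sensors it recovers $y_{I_j^{\rm out}}$ exactly, and it takes $\gamma_j(y)$ as its nominal value. All these operations are Borel, and (3) holds. ∎

We now prove the converse. The idea is that each eliminated actuator can be absorbed into the noise by a volume-preserving change of variables, and that such changes survive passage to the limit.

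**Theorem 8.** *If $S=S^{\rm out}$ and $B$ has full column rank, then $F(P,S)$ is closed.*

**Proof.** Let $\gamma^k$ be policies whose outputs $z^k$ converge. By the rank assumption, $u^k\to u$ for some $u$. Put $y=Hw+Gu$. It suffices to show that each $u_j$ is almost surely a Borel function of $y_{I_j}$, since these functions then form a policy that generates $u$. We use induction on $j$.

Run the elimination procedure for $j$, and let $l_1,\dots,l_r$ be the actuators removed. Let $A^a$ and $M^a$ be the sets just before removal $a$, with $a=r+1$ denoting the final sets. Thus $A^{r+1}=A_j$ and $M^{r+1}=I_j$. Choose $d_a$ with $G_{M^al_a}=H_{M^a}d_a$, and define

$$x_a^k=w+\sum_{b<a}d_b\,u^k_{l_b}.$$

Define $x_a$ in the same way from $u$, so that $x_a^k\to x_a$. Since the sets $M^a$ decrease,

$$y^k_{M^a}=H_{M^a}x_a^k+G_{M^aA^a}u^k_{A^a}. \tag{5}$$

The actuators in $A^a$ read only sensors in $M^a$. Solving (5) in causal order therefore gives, for $a\le r$,

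$$u^k_{l_a}=\phi_a^k(L_ax_a^k), \tag{6}$$

where $\phi^k_a$ is Borel and $L_a$ consists of the rows $H_s$ with $s\in M^a$ and $s\prec l_a$. For these rows, $H_sd_a=G_{sl_a}=0$ by acyclicity. So $L_ad_a=0$, and $x^k_{a+1}$ is obtained from $x_a^k$ by a shear. Consequently $x_a^k=T_a^kw$ for a volume-preserving bijection $T_a^k$.

We claim that also $x_a=T_aw$ almost surely, for a volume-preserving bijection $T_a$. This is clear for $a=1$. If it holds for some $a\le r$, then Lemma 3(ii) and (6) give $\phi_a^k\circ L_a\to u_{l_a}\circ T_a^{-1}$. The limit has the form $\phi_a\circ L_a$. Hence $u_{l_a}=\phi_a(L_ax_a)$, and $x_{a+1}$ is obtained from $x_a$ by a shear. This proves the claim.

For $a=r+1$, equation (5) shows that $y^k_{I_j}$, and therefore $u^k_j$, is a function of $H_{I_j}x^k_{r+1}$. Applying Lemma 3(ii) once more, $u_j$ is a function of

$$H_{I_j}x_{r+1}=y_{I_j}-G_{I_jA_j}u_{A_j}. \tag{7}$$

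Each $l\in A_j$ precedes $j$ and has $I_l\subset I_j$. By the induction hypothesis, the right side of (7) is a function of $y_{I_j}$. ∎

The same change of variables tells us when linear policies suffice after reduction.

**Lemma 9.** *If $S=S^{\rm out}$ and $SH=S^\star H$, then $f(P,S)=f(P,S^\star)$.*

**Proof.** Given $Q\in S^\star$, we choose the rows of $K\in S$ in order so that $u=QHw$. Once the rows before $j$ are fixed, $y_{I_j}=Cw$ for a matrix $C$ that does not depend on the remaining rows. The rows of $C$ lie in the row space of $H_{I_j^\star}$.

The construction leading to (7) does not involve $B$. For a linear policy its shears are linear, so $x_{r+1}$ is an invertible linear function of $w$. The right side of (7) is linear in $y_{I_j}$. Hence

$$\operatorname{rank}C\ge\operatorname{rank}H_{I_j}=\operatorname{rank}H_{I_j^\star}.$$

So $C$ and $H_{I_j^\star}$ have the same row space, and $(QHw)_j$ is a linear function of $y_{I_j}$. ∎

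### 4.2 Input Channels

If $Bv=0$, a very large input in the direction $v$ costs nothing, and it can be detected through any noise. To carry the value of sensor $s$, each actuator involved must read either $s$ or a sensor that $v$ moves.

**Definition 10.** *A column vector $v$ is an **input channel** from sensor $s$ if*

$$Bv=0\quad\text{and}\quad\operatorname{supp}v\subset D_s\cup D(\operatorname{supp}Gv).$$

*The constraint $S^{\rm in}$ is obtained by adding $D(\operatorname{supp}Gv)$ to $D_s$, for every $s$ and every input channel $v$ from $s$.*

Input channels are output channels of the transposed system $(P^T,S^T)$, so Lemmas 6 and 9 transpose. In particular:

- $S\subset S^{\rm in}\subset S^\star$ and $(S^{\rm in})^{\rm in}=S^{\rm in}$.
- Each sensor has a channel $v^s$ with $D_s^{\rm in}=D_s\cup D(\operatorname{supp}Gv^s)$.
- If $S=S^{\rm in}$ and $BS=BS^\star$, then $f(P,S)=f(P,S^\star)$.

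Nonlinear policies have no transpose, so the analogues of Theorems 7 and 8 need their own proofs.

**Theorem 11.** *For every plant, $(P,S)$ and $(P,S^{\rm in})$ are asymptotically equivalent.*

**Proof.** Let $\gamma$ be a bounded continuous policy for $S^{\rm in}$, and let $q$ be an entrywise quantizer with finitely many levels. As $q$ tends to the identity uniformly on bounded sets, the inputs of $\gamma\circ q$ converge pointwise and boundedly to those of $\gamma$. By Lemma 2, it suffices to approximate the output of $\gamma\circ q$ in $L^2$. Let $(u^\circ,y^\circ)$ be its closed-loop signals, and put $q_s=q(y^\circ_s)$.

Let $g^s=Gv^s$. Rescale the $v^s$ so that, for each sensor $t$, the sum $\sum_sq_sg_t^s$ determines every level $q_s$ with $g_t^s\ne0$. This only requires the scale factors to avoid finitely many hyperplanes. For large $N$, we aim to produce

$$u=u^\circ+N\sum_sq_sv^s,\qquad y=y^\circ+N\sum_sq_sg^s. \tag{8}$$

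A reader of sensor $t$ rounds $y_t$ to the nearest possible value of $N\sum_sq_sg^s_t$. This yields each $q_s$ with $g_t^s\ne0$. The remainder yields $y_t^\circ$, and hence $q_t$. For some $\delta>0$ independent of $N$, this decoding is correct on the signals (8) whenever $\|y^\circ\|_\infty<\delta N$.

Actuator $l$ thus obtains $q_s$ for every $s$ with $l\in D_s^{\rm in}$. These are the only levels needed to evaluate entry $l$ of $u$ in (8). Fixing one source for each needed level defines a policy for $S$, with inputs bounded by a constant times $N$.

If $\|y^\circ\|_\infty<\delta N$, then (8) solves the closed-loop equations of this policy. By uniqueness it is the actual trajectory, and $Bu=Bu^\circ$. Since $u^\circ$ is bounded and $w$ is Gaussian, the complementary event has probability $o(N^{-2})$. So the outputs converge in $L^2$. ∎

For the converse, the difficulty is that $Bu^k$ can converge while the policies diverge. We will remove the divergent part without changing the output.

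Suppose for now that $H=I$, and write $y=x+Gu$. For a policy $\gamma$, the map $X_\gamma(y)=y-G\gamma(y)$ is triangular. The closed-loop map from $x$ to $Bu$ is

$$Z_\gamma=B\gamma\circ X_\gamma^{-1}.$$

Call a policy $c$ **null** if $Bc(y)=0$ for all $y$, and define

$$\gamma*c=(\gamma-c)\circ X_c^{-1}.$$

When $S=S^{\rm in}$, Definition 10 gives the implication

$$Bv=0,\quad\operatorname{supp}v\subset D_s,\quad(Gv)_t\ne0\quad\Longrightarrow\quad D_t\subset D_s. \tag{9}$$

**Lemma 12.** *Suppose $H=I$, $S=S^{\rm in}$, and $c$ is null. Then $\gamma*c$ is a policy for $S$, and $Z_{\gamma*c}=Z_\gamma$. Its entry $l$ is determined by $\gamma_l$, $c_l$ and the functions $(Gc)_t$ for $t\in I_l$. Two successive operations of this form amount to a single one.*

**Proof.** If $y$ and $y'$ differ only in entry $s$, then $v=c(y)-c(y')$ lies in $\ker B$ and is supported in $D_s$. By (9), $(Gc)_t$ can depend on $y_s$ only if $D_t\subset D_s$. For $t\in I_l$, this forces $s\in I_l$. So $X_c$ induces a triangular bijection of the coordinates $y_{I_l}$ alone. This proves that $\gamma*c$ is a policy, and gives the statement about entry $l$.

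Substitution gives $X_{\gamma*c}\circ X_c=X_\gamma$ and $B(\gamma*c)\circ X_c=B\gamma$. Hence $Z_{\gamma*c}=Z_\gamma$. Finally, if $c'$ is null, then $c''=c+c'\circ X_c$ is a null policy and $(\gamma*c)*c'=\gamma*c''$. ∎

**Theorem 13.** *If $S=S^{\rm in}$ and $H$ has full row rank, then $F(P,S)$ is closed.*

**Proof.** The input depends on $w$ only through $x=Hw$, which has a positive density. So we may take $H=I$ and $x$ standard Gaussian. If policies $\gamma^k$ converge, their limit $\gamma$ is a policy, and $Z_{\gamma^k}\to Z_\gamma$ by Lemma 3(ii). By Lemma 12, it therefore suffices to prove the following.

*Claim. If $Z_{\gamma^k}$ converges, then along a subsequence there are null policies $c^k$ such that $\gamma^k*c^k$ converges.*

Call a sensor *public* if every actuator reads it. By acyclicity, no actuator affects a public sensor. We use induction on the number of sensors that are not public. If there are none, then $G=0$, and we take $c^k=(I-B^\dagger B)\gamma^k$, where $B^\dagger$ is the pseudoinverse. This gives $\gamma^k*c^k=B^\dagger Z_{\gamma^k}$.

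Otherwise, let $s$ be the first sensor that is not public, and let $O$ be the set of actuators that do not read it. We use two subsystems. The first deletes sensor $s$. The second deletes the actuators in $O$, which makes $s$ public. An input channel of either subsystem is an input channel of the full system, so both satisfy $S=S^{\rm in}$, and the induction hypothesis applies to both. Their null policies are also null policies of the full system.

*Step 1: the functions $\gamma^k_O$ may be assumed to converge.* Pass to a subsequence along which $Z_{\gamma^k}$ converges almost everywhere. By Fubini's theorem, there is an $\alpha$ such that it converges almost everywhere on the hyperplane $x_s=\alpha$. On this hyperplane, $y_s=\alpha+(G\gamma^k)_s(y)$, which depends only on public sensors.

Substituting this expression for $y_s$ in $\gamma^k$ gives a policy $\beta^k$ of the first subsystem. Its closed-loop map is the restriction of $Z_{\gamma^k}$ to the hyperplane. By induction, $\beta^k*c^k$ converges along a subsequence, for suitable null $c^k$. Since $\beta^k_O=\gamma^k_O$, Lemma 12 gives $(\gamma^k*c^k)_O=(\beta^k*c^k)_O$. Replace $\gamma^k$ by $\gamma^k*c^k$.

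*Step 2: the closed-loop inputs $u_O^k$ converge.* Let $M$ be the set of sensors $t$ for which $y_t^k$ converges in probability, and let $E=\{l\in O\mid I_l\subset M\}$. Given the earlier sensors, each $y_t^k$ is Gaussian with variance one. So every subvector of $y^k$ has density at most one. By Step 1 and Lemma 3(i), $u_E^k$ converges.

The sequence $Bu^k$ also converges. So for $t\notin M$, the linear form $(Gu)_t$ is not a combination of the entries of $Bu$ and $u_E$. Hence a generic vector $v$ with $Bv=0$ and $v_E=0$ has $(Gv)_t\ne0$ for all $t\notin M$.

Every actuator outside $E$ reads either $s$ or a sensor outside $M$. Therefore $v$ is an input channel from $s$. Since $S=S^{\rm in}$, every reader of a sensor outside $M$ belongs to $D_s$. Thus $E=O$.

*Step 3: the remaining functions.* Let $G_O$ denote the columns of $G$ indexed by $O$. The maps $T^k(x)=x+G_Ou^k_O(x)$ are triangular, and by Step 2 they converge to a triangular map. Let $\zeta^k=\gamma^k_{D_s}$, which is a policy of the second subsystem. Then

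$$Z_{\zeta^k}\circ T^k=Z_{\gamma^k}-B_Ou^k_O .$$

The right side converges, so $Z_{\zeta^k}$ converges by Lemma 3(ii). By induction, $\zeta^k*c^k$ converges along a subsequence, for null policies $c^k$ supported in $D_s$.

By (9), $(Gc^k)_t=0$ for every sensor $t$ read by an actuator in $O$. So $\gamma^k*c^k$ equals $\gamma^k$ on $O$ and equals $\zeta^k*c^k$ on $D_s$. It therefore converges. By Lemma 12, the operations of Steps 1 and 3 combine into one, and the claim follows. ∎

### 4.3 Joint Reduction

Apply $S\mapsto S^{\rm out}$ and $S\mapsto S^{\rm in}$ alternately until nothing changes, and call the result the **reduced constraint** $\hat S$. At most $mp$ links can be added, so computing $\hat S$ takes polynomially many rank tests. We have $S\subset\hat S\subset S^\star$.

**Theorem 14.** *For every plant, $(P,S)$ and $(P,\hat S)$ are asymptotically equivalent. If $P_{12}$ has full column rank or $P_{21}$ has full row rank, then*

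$$\overline{F(P,S)}=F(P,\hat S).$$

**Proof.** The first statement follows from Theorems 7 and 11. If $B$ has full column rank, there are no nonzero input channels. Then $\hat S=S^{\rm out}$, and $F(P,\hat S)$ is closed by Theorem 8. If $H$ has full row rank, then $\hat S=S^{\rm in}$, and Theorem 13 applies. ∎

Under these rank assumptions, we can now say exactly when the QI relaxation loses nothing.

**Theorem 15.** *Suppose $P_{12}$ has full column rank or $P_{21}$ has full row rank. The following are equivalent.*

*i) $P_{12}\hat SP_{21}=P_{12}S^\star P_{21}$.*

*ii) $f(P,\hat S)=f(P,S^\star)$, so that the reduced system is internally QI.*

*iii) $J(P,S)=J^\star(P,S)$ for every $P_{11}$.*

*iv) $J(P,S)$ is a convex function of $P_{11}$.*

**Proof.** Depending on which rank assumption holds, item i says that $\hat SH=S^\star H$ or that $B\hat S=BS^\star$. Lemma 9 or its transpose gives item ii.

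Item ii does not depend on $P_{11}$, and it gives $J(P,S)=J(P,\hat S)\le J^\star(P,S)$. With Lemma 1, this proves item iii. Item iii implies item iv because the squared distance to a subspace is convex.

Assume item iv. Take any path $s\to i\to t\to j$ in the graph of $\hat S$, where $s,t$ are sensors and $i,j$ are actuators. Consider the two linear policies

$$u_i=\pm y_s,\qquad u_j=\pm y_t/G_{ti},$$

with matching signs and all other inputs zero. They give $u_i=\pm H_sw$ and $u_j=H_sw\pm H_tw/G_{ti}$. So $Bu=W_\pm w$, where $(W_++W_-)/2=B_jH_s$.

Since $J(P,S)=J(P,\hat S)$, the optimal cost vanishes at $P_{11}=-W_\pm$. By convexity it vanishes at $P_{11}=-B_jH_s$. By Theorem 14, some policy $\gamma$ for $\hat S$ then achieves

$$Bu=B_jH_sw\quad\text{almost surely}. \tag{10}$$

Suppose $B$ has full column rank. Then (10) forces $u_j=H_sw$, with all other inputs zero. Thus $H_sw$ is a function of $y_{\hat I_j}=H_{\hat I_j}w$, and $H_s$ lies in the row space of $H_{\hat I_j}$. Since $s\in\hat I_i$ was arbitrary, the row spaces of the matrices $H_{\hat I_j}$ can only grow along paths. Hence $\hat SH=S^\star H$.

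Suppose instead that $H$ has full row rank. Then $y$ has a positive density, and (10) reads

$$B\gamma(y)=B_j\big(y_s-(G\gamma)_s(y)\big)\quad\text{for almost every }y.$$

By causality, $(G\gamma)_s$ does not depend on $y_s$. Varying $y_s$ alone shows that $B_j\in\operatorname{range}B_{\hat D_s}$. Since $j\in\hat D_t$ was arbitrary, the ranges of the matrices $B_{\hat D_s}$ can only shrink along paths. Hence $B\hat S=BS^\star$. In both cases item i follows. ∎

Item i compares the dimensions of two nested spaces spanned by matrices $B_jH_s$, so it can be checked in polynomial time. For the following class, no check and no rank assumption is needed.

**Corollary 16.** *Suppose the row spaces of the $H_{I_j}$ are totally ordered by inclusion, or the ranges of the $B_{D_s}$ are. Then $J(P,S)=J^\star(P,S)$, whatever the causal coupling $G$ is.*

**Proof.** Consider the first case, and let $R_j$ be the row space of $H_{I_j^{\rm out}}$. Each $I_j^{\rm out}$ is a union of sets $I_l$, so the $R_j$ are also totally ordered.

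Take a path $i\to t\to j$ for $S^{\rm out}$, and suppose $R_j\subset R_i$. Then $H_t=\eta'H$ for some $\eta'$ supported in $I_i^{\rm out}$. Define $\eta$ by $\eta y=y_t-\eta'y$. Actuator $i$ does not affect the sensors it reads, so $(\eta G)_i=G_{ti}\ne0$. Thus $\eta$ is a channel to $j$ for $S^{\rm out}$, and Lemma 6(iii) gives $I_i^{\rm out}\subset I_j^{\rm out}$.

So $R_i\subset R_j$ for every such path, and $S^{\rm out}H=S^\star H$. Now apply Lemma 9, Theorem 7 and Lemma 1. In the second case, transposition gives $BS^{\rm in}=BS^\star$, and we use Theorem 11 instead. ∎

Channels exist only for rank-deficient plants, but they also govern full-rank problems nearby.

**Corollary 17.** *For any plant, let $J_\sigma$ be the optimal cost under $S$ when independent Gaussian noise of variance $\sigma^2$ is added to each sensor and $\sigma^2\|u\|^2$ is added to the cost. Then $J_\sigma\to J(P,\hat S)$ as $\sigma\to0$.*

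**Proof.** Fixing the added noise turns a policy for the perturbed problem into one for the original problem, so $J_\sigma\ge J(P,S)$. The cost of a bounded continuous policy is continuous in $\sigma$, so Lemma 2 gives $\limsup_{\sigma\to0}J_\sigma\le J(P,S)$. Theorem 14 completes the proof. ∎

## 5 Example Revisited

**A Channel with Two Senders.** In (2), the left null space of $H$ is spanned by $\eta=(-1,-1,1)$, and $\eta G=(1,1,0)$. This is an output channel to actuator 3, so

$$
\hat S=S^\star=\left\{\begin{bmatrix}*&0&0\\0&*&0\\ *&*&*\end{bmatrix}\right\}.
$$

The optimal cost is therefore a least-squares value for every $P_{11}$ and $P_{12}$. No reduction that preserves $f(P,S)$ could show this, since for the cost in (2) the best linear policy gives 2 while $J=0$.

Now delete $u_2$ from $y_3$. Actuators 1 and 3 then have the information structure of Witsenhausen's problem [16]. The vector $\eta$ still annihilates $H$, but $\eta G=(1,0,0)$, so it is no longer a channel. We get $\hat S=S$, and the test of Theorem 15 fails.

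**Coupled Systems without a Network.** For $\{i,j\}=\{1,2\}$, consider

$$x_i(t+1)=A_ix_i(t)+b_iu_i(t)+E_iw_i(t)+g_ic_jx_j(t),\qquad x_i(0)=0.$$

The inputs $u_i(t)$ and the coupling signals $c_jx_j(t)$ are scalars. Controller $i$ reads the history of $x_i$ and nothing else. Assume that $g_i\notin\operatorname{range}E_i$, $c_iE_i=0$ and $c_ib_i\ne0$ for both systems.

Choose a row vector $n_i$ with $n_iE_i=0$ and $n_ig_i=1$. Then

$$
n_ix_i(t+2)-n_iA_ix_i(t+1)-c_jg_jc_ix_i(t)-c_jA_jx_j(t)=n_ib_iu_i(t+1)+c_jb_ju_j(t).
$$

This is an output channel to $u_i(t+2)$, because $x_j(t)$ is read by $u_j(t)$, which has a nonzero coefficient. So $\hat S$ lets each controller read the other's entire state history with a delay of two steps.

An input needs two steps to reach the other system, so $S^\star$ allows no more than this, and $\hat S=S^\star$. For every finite horizon and every cost $\mathbb E\|z\|^2$, the optimal cost with no communication equals that of the QI problem with two-step delayed sharing. The dimensions of the states and disturbances play no role.

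**One Disturbance or One Regulated Output.** Take a time-invariant plant started from rest. Suppose each measurement reaches each controller after a fixed delay, possibly infinite, and is never forgotten.

If the only noise is a scalar sequence $w(t)$, each sensor contributes a lower-triangular Toeplitz block to $H$. The row space of every $H_{I_j}$ is then spanned by an initial segment of the coordinates of $w$. Dually, if the whole regulated output is a scalar sequence $z(t)$, the range of every $B_{D_s}$ is spanned by a final segment of coordinates. In either case Corollary 16 gives $J=J^\star$ over every finite horizon, for any number of controllers and any causal delay pattern.

**The Rank Assumption Is Needed.** Let $S$ be diagonal, and take

$$y=(w_1,\ w_2+u_1,\ w_2),\qquad z=(u_1,\ u_2+u_3-w_1).$$

The left null space of $H$ and the null space of $B$ are both spanned by $(0,1,-1)$. Neither gives a channel, so $\hat S=S$. The gains $(\varepsilon,1/\varepsilon,-1/\varepsilon)$ give $z=(\varepsilon w_1,0)\to0$. But $z=0$ is not achievable, since $u_1=0$ leaves actuators 2 and 3 with no information about $w_1$. So the closure formula of Theorem 14 can fail when neither rank assumption holds.

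## 6 Conclusion

For finite-horizon linear-Gaussian problems in which $P_{12}$ has full column rank or $P_{21}$ has full row rank, output and input channels account for every response that nonlinear controllers can approach but not achieve. Adding them to the sparsity constraint gives a problem with the same optimal cost and a closed set of responses. A rank test then decides whether that cost is the least-squares value of the QI relaxation for every $P_{11}$.

These results concern infima. The policies that approach them may need fine resolution or large amplitudes, and we have not addressed internal stability over an infinite horizon. When neither rank assumption holds, the reduction still preserves the optimal cost, but an exact description of the closure remains open.

## References

[1] S. M. Asghari and A. Nayyar. Dynamic teams and decentralized control problems with substitutable actions. arXiv:1611.03592, 2016.

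[2] J.-M. Bismut. An example of interaction between information and control: The transparency of a game. *IEEE Transactions on Automatic Control*, 18(5):518–522, 1973.

[3] G. Chen and D. Gündüz. The control plant as a communication channel: Implicit communication for decentralized LQG control. arXiv:2605.01903, 2026.

[4] P. Grover and A. Sahai. Implicit and explicit communication in decentralized control. arXiv:1010.4854, 2010.

[5] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems—Part I. *IEEE Transactions on Automatic Control*, 17(1):15–22, 1972.

[6] L. Lessard and S. Lall. Reduction of decentralized control problems to tractable representations. In *IEEE Conference on Decision and Control*, pages 1621–1626, 2009.

[7] L. Lessard and S. Lall. Internal quadratic invariance and decentralized control. In *American Control Conference*, pages 5596–5601, 2010.

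[8] L. Lessard and S. Lall. Convexity of decentralized controller synthesis. *IEEE Transactions on Automatic Control*, 61(10):3122–3127, 2016.

[9] S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*, pages 281–293. Springer, 1999.

[10] S. Y. Park and A. Sahai. Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence. arXiv:1308.5045, 2013.

[11] T. Philosof, R. Zamir, U. Erez, and A. Khisti. Lattice strategies for the dirty multiple access channel. *IEEE Transactions on Information Theory*, 57(8):5006–5035, 2011.

[12] R. Radner. Team decision problems. *The Annals of Mathematical Statistics*, 33(3):857–881, 1962.

[13] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Transactions on Automatic Control*, 51(2):274–286, 2006.

[14] M. C. Rotkowitz and N. C. Martins. On the nearest quadratically invariant information constraint. arXiv:1109.6259, 2011.

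[15] N. Sandell, Jr. and M. Athans. Solution of some nonclassical LQG stochastic decision problems. *IEEE Transactions on Automatic Control*, 19(2):108–116, 1974.

[16] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

[17] H. S. Witsenhausen. Equivalent stochastic control problems. *Mathematics of Control, Signals and Systems*, 1(1):3–11, 1988.

[18] S. Yüksel and N. Saldi. Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions. *SIAM Journal on Control and Optimization*, 55(1):1–28, 2017.
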